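# A Short Proof of the Bounds on Robustness under Variable Instantiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An under-constrained system of real equations can be made square by fixing some of its variables. Lipparini and Ratschan showed that the $C^1$ systems for which this can leave a robust solution lie strictly between those with a regular interior solution and those with a robust solution. Their proof uses degree theory and the non-triviality of the Hopf map. We give a short proof whose only topological ingredient is Brouwer's fixed point theorem. The Hopf map is replaced by a cubic in three variables, analyzed by comparing signs at three points. The same cubic refutes their conjecture that adding linear equations is no stronger than fixing variables. In a separate part, which relies on two published results on o-minimal structures, we close a gap in the proof of their termination theorem for bounded systems with exponential and trigonometric functions.

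## 1 Introduction

In non-linear real arithmetic with exponential and trigonometric functions ($\mathcal{NTA}$), a solver usually cannot write down a solution exactly. Lipparini and Ratschan [9] therefore certify satisfiability indirectly: they assign dyadic values to variables until the system is square, and then apply a topological test. The test detects only solutions that survive small perturbations, so one needs to know when such a solution remains after the assignment.

Their main theorem [9, Theorem 1] answers this by the strict inclusions

$$\mathcal F_{Reg}\subsetneq\mathcal F_{RobI}\subsetneq\mathcal F_{Rob}.$$

The three classes consist of the $C^1$ functions having, respectively, a regular interior solution, a solution that is robust under instantiation, and a robust solution. Their proof of the first strict inclusion uses the implicit and inverse function theorems, the topological degree, and its product formula. Their proof of the second uses that the Hopf map $S^3\to S^2$ is not null-homotopic, and that an isolated robust zero of a square system has non-zero degree.

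In this paper, we

- prove the whole theorem from Brouwer's fixed point theorem, with none of these tools and with polynomial examples for both separations,
- disprove the conjecture of [9] that variable instantiation and equation adding define the same class, and
- prove the termination theorem [9, Theorem 3] for bounded $\mathcal{NTA}$ systems, dropping its hypothesis on instantiation.

The simplification is the first item. The third is not elementary, and nothing else depends on it. We include it because the procedure in [9] fails to terminate on some inputs covered by the statement.

**Content.** Section 2 contains the definitions, and Section 3 the theorems and their proofs. Section 4 discusses related work and Section 5 concludes. References to [9] are to its arXiv version.

## 2 Preliminaries

We consider $C^1$ functions $F:B\subseteq\mathbb R^{n+k}\to\mathbb R^n$, and call their zeros *solutions*.

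**Robustness.** Let $f:S\subseteq\mathbb R^m\to\mathbb R^n$ be continuous. A *$\delta$-perturbation* of $f$ is a continuous $f':S\to\mathbb R^n$ with $\sup_S|f-f'|<\delta$. A solution $p$ of $f$ is *robust* if for every $\varepsilon>0$ there is a $\delta>0$ such that every $\delta$-perturbation of $f$ has a zero at distance less than $\varepsilon$ from $p$. This does not depend on the choice of norms or of linear coordinates. Two properties are immediate.

- **(R1)** A robust solution of a restriction of $f$ is a robust solution of $f$, since perturbations restrict to perturbations.
- **(R2)** If $f$ has a robust solution, then $f$ attains every sufficiently small value $v$, since $f-v$ is a perturbation of $f$.

**Instantiation.** A *slice* is a subset of $B$ obtained by prescribing the values of $k$ coordinates. It is *dyadic* if these values are dyadic rationals. A solution of $F$ is *robust under instantiation* if it is a robust solution of the restriction of $F$ to some dyadic slice.

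**Regularity.** A solution of $F$ is *regular* if it is an interior point of $B$ at which the Jacobian has rank $n$. Interiority is implicit in the use of the implicit function theorem in [9], and it is necessary: the only zero of $x+y$ on $[0,1]^2$ is not robust.

**The classes.** We write $\mathcal F_{Reg}$, $\mathcal F_{RobI}$ and $\mathcal F_{Rob}$ for the classes of those $F$ that have a solution which is regular, robust under instantiation, and robust, respectively. The class $\mathcal F_{RobLEq}$ consists of those $F$ for which $(F,L)$ has a robust solution for some affine $L:\mathbb R^{n+k}\to\mathbb R^k$.

**Bounded systems.** These are needed only for Theorem 3. A *bounded system* is a conjunction $F=0\wedge G\le0$ over a closed box $B$ with rational endpoints, with any numbers of variables, equations and inequalities. The components of $F$ and $G$ are terms built from variables, rationals and $\pi$ using $+$, $\cdot$, $\exp$ and the trigonometric functions. Every subterm must be defined throughout $B$.

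The system is *robustly satisfiable* if, for some $\alpha>0$, it has a solution in $B$ after every $\alpha$-perturbation of $(F,G)$. By compactness, an unsatisfiable system stays unsatisfiable under small perturbations. Since rational polynomials are dense, allowing only perturbations given by terms, as in [7], yields the same notion.

## 3 Theoretical Characterization

The first statement is the theorem of Lipparini and Ratschan.

**Theorem 1.** $\mathcal F_{Reg}\subsetneq\mathcal F_{RobI}\subsetneq\mathcal F_{Rob}$.

They also show $\mathcal F_{RobI}\subseteq\mathcal F_{RobLEq}$ [9, Theorem 2], which we neither use nor reprove, and they conjecture equality. Equality fails.

**Theorem 2.** *There is a polynomial map $[-1,1]^3\to\mathbb R^2$ in $\mathcal F_{RobLEq}\setminus\mathcal F_{RobI}$.*

The last statement contains [9, Theorem 3], which additionally assumes $F\in\mathcal F_{RobI}$ in the satisfiable case.

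**Theorem 3.** *Some procedure, given the terms and the box of a bounded system, never answers the satisfiability question incorrectly, and terminates whenever the system is robustly satisfiable or is unsatisfiable.*

Sections 3.1–3.3 prove Theorem 1. Sections 3.4 and 3.5 prove Theorems 2 and 3.

### 3.1 A criterion for robustness

We use the following classical consequence of Brouwer's theorem (see [4, Section 9.1]). Norms are Euclidean.

**Lemma 1.** *Let $f$ be a continuous map from a neighborhood of $p\in\mathbb R^n$ to $\mathbb R^n$, with $f(p)=0$. Suppose that, for some invertible matrix $A$,*

$$\langle Af(x),\,x-p\rangle>0\quad\text{for all }x\ne p\text{ near }p.$$

*Then $p$ is a robust solution of $f$.*

*Proof.* Given $\varepsilon>0$, take a closed ball $D$ in the domain, with center $p$ and radius $r<\varepsilon$, such that the inequality holds on $\partial D$. By compactness, it also holds on $\partial D$ for every small enough perturbation $f'$. If $f'$ had no zero in $D$, then

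$$x\mapsto p-r\,\frac{Af'(x)}{|Af'(x)|}$$

would map $D$ continuously into $\partial D$. Brouwer's theorem would give a fixed point $x\in\partial D$. At this point $\langle Af'(x),x-p\rangle=-r|Af'(x)|<0$, a contradiction. ∎

If $f$ has an invertible Jacobian $J$ at its zero $p$, the lemma applies with $A=J^{-1}$, since the inner product is then $|x-p|^2+o(|x-p|^2)$. In all other applications $A$ is the identity.

### 3.2 Regularity and the lower bound

**Lemma 2.** $\mathcal F_{Reg}\subsetneq\mathcal F_{RobI}$.

*Proof.* Let $(a,b)\in\mathbb R^n\times\mathbb R^k$ be a regular solution of $F$, with the variables $(x,y)$ ordered so that $D_xF(a,b)$ is invertible. Choose closed balls $U$ around $a$ and $V$ around $b$ such that $U\times V\subseteq B$ and $D_xF$ is invertible on $U\times V$. By Lemma 1, for each $c\in V$, every zero of $F(\cdot,c):U\to\mathbb R^n$ in the interior of $U$ is robust.

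In particular, $a$ is a robust solution of $F(\cdot,b)$. As $c\to b$, the functions $F(\cdot,c)$ converge uniformly on $U$ to $F(\cdot,b)$. So for a dyadic $c\in V$ close enough to $b$, the function $F(\cdot,c)$ has a zero $u$ in the interior of $U$. This zero is again robust, and by (R1), $(u,c)$ is robust under instantiation.

For strictness, take $F(x,y)=x^3$ on $[-1,1]^2$. Its gradient vanishes at every solution. On the slice $y=0$ the origin is robust by Lemma 1, because $x\cdot x^3>0$ for $x\neq0$. ∎

### 3.3 Robustness and the upper bound

The inclusion $\mathcal F_{RobI}\subseteq\mathcal F_{Rob}$ is a case of (R1). To see that it is strict, define $\Phi:[-1,1]^3\to\mathbb R^2$ by

$$\Phi(x,y,z)=(y^2+xz)\,(x,\,y).$$

**Lemma 3.** $\Phi\in\mathcal F_{Rob}\setminus\mathcal F_{RobI}$.

*Proof.* On the plane $z=x$ we have $\langle\Phi(x,y,x),(x,y)\rangle=(x^2+y^2)^2$. By Lemma 1 and (R1), the origin is a robust solution of $\Phi$.

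Suppose that the restriction of $\Phi$ to some slice has a robust solution. By (R2), the slice contains three points at which $\Phi$ has the sign patterns $(+,0)$, $(-,0)$ and $(0,+)$. At each of them $y^2+xz\ne0$. Since $\Phi(x,0,z)=(x^2z,0)$, these points satisfy:

| signs of $\Phi$ | $x$ | $y$ | $z$ |
|:-:|:-:|:-:|:-:|
| $(+,0)$ | $\ne0$ | $=0$ | $>0$ |
| $(-,0)$ | $\ne0$ | $=0$ | $<0$ |
| $(0,+)$ | $=0$ | $\ne0$ | any |

No coordinate has the same value at all three points, so they do not lie in a common slice. This is a contradiction. ∎

This completes the proof of Theorem 1. The next two remarks are not needed for it.

*Remark 1.* Both inclusions are strict for each fixed pair $n,k\ge1$. Use variables $x_0,\dots,x_k$ and $u=(u_2,\dots,u_n)$, all in $[-1,1]$. The map $(x_0^3,u)$ separates the first two classes as in Lemma 2. For the last two, take the $C^1$ map $(g,u)$, where

$$g=\prod_{i=0}^k\max(x_i,0)^2-\prod_{i=0}^k\min(x_i,0)^2.$$

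On the subspace $x_0=\dots=x_k=t$, the function $g$ has the sign of $t$, so the origin is robust by Lemma 1 and (R1). A slice fixes some $x_i$ or some $u_j$. Then $g$ or $u_j$, respectively, does not take both signs on the slice, and (R2) excludes a robust solution there.

*Remark 2.* Theorem 1 in turn implies Brouwer's theorem. It says in particular that $0$ is a robust solution of the identity on $D=[-1,1]^n$. Extend a continuous $g:D\to D$ to $\mathbb R^n$ by nearest-point projection. For small $t>0$, the perturbation $x-t\,g(x/t)$ has a zero $x$, and $x/t$ is a fixed point of $g$.

### 3.4 Instantiation versus added equations

*Proof of Theorem 2.* By Lemma 3, it suffices to show that $\Phi\in\mathcal F_{RobLEq}$. Add the linear function $w=z-x$, and put $s=x^2+y^2$. In the coordinates $(x,y,w)$ we have $\Phi=(s+xw)(x,y)$. Hence, for $|x|\le1$,

$$\langle(\Phi,w),(x,y,w)\rangle=s^2+xsw+w^2\ge\tfrac12(s^2+w^2).$$

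By Lemma 1, the origin is a robust solution of $(\Phi,w)$. ∎

### 3.5 Termination

The procedure of [9] runs through all dyadic slices, looking for a region on which $F$ has non-zero degree and $G\le0$. However, the solution that witnesses $F\in\mathcal F_{RobI}$ may violate the inequalities.

*Example 1.* With the same formula for $\Phi$, consider on $[-3,3]^3$

$$F=\big((2-x)\Phi_1,\ (2-y)\Phi_2\big),\qquad G=(x-1,\ y-1).$$

The solution $(2,2,0)$ of $F$ is regular, so $F\in\mathcal F_{RobI}$. The origin is a robust solution of $F$, by Lemma 1 on the plane $z=x$ and (R1). Since $G<0$ there, the system is robustly satisfiable.

Where $G\le0$, the components of $F$ have the same signs as those of $\Phi$. By the table above, $F$ does not attain all small values on the part of any slice where $G\le0$. So the degree test never succeeds, although the hypotheses of [9, Theorem 3] hold.

We search for formal proofs instead. Recall that an expansion of a real closed field is *o-minimal* if each definable subset of the line is a finite union of points and intervals. We use two published results.

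**Fact A** (Berarducci and Servi [2]; also [5, Theorem 8.2 and Remark 2.10]). *The theory of an expansion of the real ordered field by a Pfaffian chain of total functions, with rational coefficients, has a recursively axiomatized subtheory all of whose models are o-minimal expansions of real closed fields.*

We need this only for the chain $e^x,\ 1/(1+x^2),\ \arctan x$. It gives such a subtheory $T_0$ for $\mathcal R=(\mathbb R,<,+,\cdot,\exp,\arctan)$.

**Fact B** (Baro and Otero, surjectivity in [1, Theorem 3.1]). *In an o-minimal expansion of a real closed field, let $C\subseteq X$ be closed and bounded semialgebraic sets, and let $Y$ be semialgebraic. If a continuous semialgebraic map $C\to Y$ has a continuous definable extension $X\to Y$, then it has a continuous semialgebraic one.*

We also use Tarski's transfer principle: all real closed fields satisfy the same sentences in the language of ordered fields [3].

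*Proof of Theorem 3.* In this proof, $|\cdot|$ is the maximum norm.

*The procedure.* Interval arithmetic gives bounds on $B$ for all subterms of the input. On bounded intervals, the trigonometric functions are explicitly definable in $\mathcal R$ by the half-angle formulas and $\pi=4\arctan1$. So we can compute a formula defining $(F,G)$ on $B$. Let $T$ consist of

- the axioms of $T_0$,
- the sentence that this formula defines a continuous map on $B$, and
- all true sentences $\forall x\in B\ \,|(F,G)(x)-(P,Q)(x)|<\eta$, where $\eta>0$ is rational and $P,Q$ are rational polynomial maps.

The set $T$ is recursively enumerable, because interval arithmetic on a fine enough grid confirms any true strict inequality on $B$. By the Weierstrass theorem, every rational $\eta>0$ occurs in $T$ with some $(P,Q)$.

Let $\sigma$ be the sentence $\exists x\in B\,(F(x)=0\wedge G(x)\le0)$. Enumerate the consequences of $T$ until $\sigma$ or $\neg\sigma$ appears, and answer accordingly. Since $\mathcal R\models T$, every answer is correct. By the completeness theorem, the procedure terminates if $\sigma$ has the same truth value in all models of $T$. Let $M$ be such a model.

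*Unsatisfiable systems.* Let $\mu(F,G)$ be the maximum of all the $|F_i|$ and $G_j$. By compactness, $\mu(F,G)\ge2\eta$ on $B$ for some rational $\eta>0$. A corresponding $(P,Q)$ satisfies $\mu(P,Q)\ge\eta$ on $B$, and this transfers to $M$. Hence $\mu(F,G)>0$ on $B$ in $M$, that is, $M\models\neg\sigma$.

*Robustly satisfiable systems.* Let $\alpha$ witness robustness. Take a rational $\eta$ with $0<5\eta<\alpha$ and a corresponding $(P,Q)$. Put

$$X=\{x\in B: Q(x)+\eta\le0\},\qquad C=\{x\in X:|P(x)|\ge2\eta\},$$

where $\eta$ is added to each component. By robustness $X$ is non-empty over $\mathbb R$, and hence in $M$. Moreover, $G<0$ on $X$ in $M$. This proves $M\models\sigma$ if there are no equations.

Otherwise, suppose that $M\models\neg\sigma$, so that in $M$ the map $F$ has no zero on $X$. Define on $X$

$$H=\lambda P+(1-\lambda)F,\qquad\lambda=\min\big(1,\max(0,|P|/\eta-1)\big).$$

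Where $|P|\le\eta$ we have $H=F\ne0$, and elsewhere $|H-P|<\eta<|P|$. Thus $H$ is a continuous, definable, zero-free extension of $P|_C$ to $X$. By Fact B with $Y=M^n\setminus\{0\}$, there is also a semialgebraic one. Quantifying existentially over the parameters of its defining formula and transferring, we obtain over $\mathbb R$ a continuous zero-free extension $E$ of $P|_C$ to $X$.

The map

$$K=\max(|P|,2\eta)\,\frac{E}{|E|}$$

has no zero on $X$. It equals $P$ on $C$, and off $C$ we have $|P|<2\eta=|K|$. Hence $|K-P|\le4\eta$ on $X$. Tietze's theorem, applied to the components of $K-P$, extends $K$ to $B$ with the same bound.

Now $K=0\wedge Q+\eta\le0$ is an $\alpha$-perturbation of the input with no solution in $B$. This contradicts robustness, so $M\models\sigma$. ∎

## 4 Related Work

The four classes and Theorem 1 are due to Lipparini and Ratschan [9], and we know of no earlier proof other than theirs. From it we retain the density of dyadic points, the restriction argument (R1), and the use of a cube for the first separation. The main change is Lemma 3. Their example $\mathbb R^4\to\mathbb R^3$ has an isolated zero, whose robustness rests on $\pi_3(S^2)\ne0$. The theorem does not ask for an isolated zero. The zero of $\Phi$ is not isolated, and it is already robust within a tilted plane, which is why $\Phi$ also settles the conjecture.

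Franek, Ratschan and Zgliczynski [7] give a procedure that terminates on robust bounded systems having either no equations or at least as many equations as variables. They show that this restriction cannot be dropped if the language contains all rational piecewise linear functions and these are accessible only through interval oracles. Theorem 3 is consistent with this, since its procedure reads the terms of a specific language.

The link between robust zeros and the non-existence of zero-free extensions, used in Section 3.5, comes from Franek and Krčál [6]. Searching for proofs in a recursively axiomatized subtheory goes back, for the real exponential field, to Macintyre and Wilkie [10], who obtain full decidability assuming Schanuel's conjecture. Theorem 3 needs no conjecture, but it guarantees nothing about termination on satisfiable inputs that are not robust. For a recent practical, incomplete solver for $\mathcal{NTA}$, see [8].

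## 5 Conclusions

The bounds on robustness under instantiation, and their strictness, follow from one consequence of Brouwer's theorem and the two polynomial maps $x^3$ and $(y^2+xz)(x,y)$. The second map also shows that adding a linear equation can succeed where every instantiation fails.

For bounded $\mathcal{NTA}$ systems, termination on all robust inputs can be achieved by proof search, although we give no bound on the running time. We leave open whether certificates as easy to check as those of [9] can cover all robustly satisfiable bounded systems.
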